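# Detecting the number of CANDECOMP/PARAFAC components beyond the unfolding limit: consistency and a lower bound that grows with the rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized N-D minimum description length (MDL) detector estimates the highest rank among the unfoldings of a noisy tensor. This number can be far below the CANDECOMP/PARAFAC (CP) rank. For tensors of fixed order $N\ge3$ in white Gaussian noise of unknown variance $\sigma^2$, we give a detector of the CP rank itself. It uses exact least-squares fits and is not claimed to run in polynomial time. For an $n\times\cdots\times n$ tensor, it is consistent for ranks $R$ up to a constant times $n^{N-1}$, provided that the squared distance from the signal to the tensors of lower rank exceeds a constant times $\sigma^2Rn$. We prove that, in the worst case, every detector needs this order of separation when $R\le c\sqrt n$ for $N=3$, or $R\le cn^{\lfloor (N-1)/3\rfloor}$ for $N\ge4$. Thus the threshold grows linearly with the rank, which does not happen for matrices. When strength is measured by the squared singular values of the unfoldings and $N\in\{3,4\}$, the threshold has order $\sigma^2\min(Rn,n^{N/2})$ at every rank that an unfolding can reveal. Bounds for unequal dimensions are also given.

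## 1. Introduction

The CP model writes a tensor as a sum of rank-one terms. In array processing, chemometrics and data mining, each term represents a source, and the number of sources must be inferred from noisy data.

Liu, da Costa, So, Huang and Ye [1] combine the eigenvalues of all unfoldings through the MDL criterion. Their Theorem 4.1 states that the resulting detector converges almost surely to the highest mode rank, provided that this rank is below the size $P_1$ of the most nearly square unfolding. For an $n\times\cdots\times n$ tensor, $P_1=n^{\lfloor N/2\rfloor}$, whereas the CP rank can have order $n^{N-1}$. The theorem also leaves open how strong the signal must be when several dimensions and the rank grow together.

We make three contributions.

1. We give a detector of the CP rank with a finite-sample guarantee under a separation condition (Theorem 4.1). It needs no incoherence assumption and no knowledge of the noise variance. Its range is a constant fraction of the largest possible rank.
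2. We show that, over an explicit range of ranks, the separation condition is optimal in the worst case (Theorem 4.2). The two bounds agree up to a constant when the two longest dimensions are comparable, and up to the square root of a logarithm otherwise. The reason is that one additional component can carry the degrees of freedom of a constant fraction of all the others (Theorem 4.3).
3. We find the order of the threshold at all ranks in two settings where an unfolding reveals the rank (Theorem 4.4). For equal dimensions, eigenvalue detection turns out to be rate-optimal once $R\ge\sqrt n$ for $N=3$, and once $R\ge n$ for $N=4$.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents the detector and the theorems, and Section 5 concludes. The probabilistic proofs are in the appendices.

## 2. Notations and data model

**Notations.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The outer product is $\circ$, the Frobenius norm is $\|\cdot\|$, and $s_r(\cdot)$ is the $r$th largest singular value. The projectors onto a subspace $L$ and its orthogonal complement are $\Pi_L$ and $\Pi_L^\perp$. The letters $c,C$ denote positive constants that depend only on $N$ and may change from line to line.

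Let $N\ge3$ and $2\le I_1\le\cdots\le I_N$. Put
$$Q=I_N,\qquad J=I_{N-1},\qquad P=I_1\cdots I_{N-1},\qquad \kappa=\min\{Q,\sqrt{QJ\log Q}\}.$$
For a set $A$ of modes, let $P_A=\prod_{n\in A}I_n$, and let $[\mathcal X]_A$ be the unfolding whose rows are indexed by the modes in $A$.

We observe
$$\mathcal Y=\mathcal X+\mathcal Z,\qquad \mathcal X=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)}. \tag{1}$$
Here $\mathcal X$ is deterministic and has CP rank $R$ over $\mathbb F$, so $R\le P$. The entries of $\mathcal Z$ are independent, centered, real or circular complex Gaussian variables of variance $\sigma^2$.

**Definition 2.1.** The *separation* of a tensor of rank $R\ge1$ is
$$\Delta(\mathcal X)=\inf\{\|\mathcal X-\mathcal T\|:\operatorname{rank}\mathcal T\le R-1\}.$$
We set $\Delta(0)=\infty$.

An unfolding never has larger rank than the tensor. The Eckart–Young theorem therefore gives
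$$\Delta(\mathcal X)\ge\max_A s_R([\mathcal X]_A). \tag{2}$$
The left side can be positive when the right side vanishes.

## 3. State-of-the-art rank detectors

### 3.1. Eigenvalue methods

For a $p\times q$ matrix, rank selection is consistent when the smallest nonzero singular value exceeds a multiple of $\sigma(\sqrt p+\sqrt q)$ [2]. Bing and Wegkamp [3] treat unknown variance. The singular value estimates of Cai and Zhang [4] point to the smaller squared level $\sigma^2\sqrt{pq}$. These levels do not grow with the rank. Eigenvalue-ratio estimators for CP factor models are analyzed in [5].

No detector that counts the eigenvalues of an unfolding can return more than $P_1$. Koszul–Young flattenings reach rank $(2-\epsilon)n$ in polynomial time for generic noiseless $n\times n\times n$ tensors [6].

### 3.2. Methods based on CP fitting

DIFFIT [7] compares successive decreases of the fitting error. Our rule uses the same decreases, with a threshold depending on the candidate rank and a residual normalization in the spirit of [3]. A recent stability-based selector is proved consistent under an orthogonality assumption [8].

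Covering numbers for tensors of bounded CP rank are given in [9]. For equal dimensions and known variance, they already suggest that $\sigma^2Rn$ is sufficient. They do not show that it is necessary.

### 3.3. Lower bounds

For one component in an $n\times\cdots\times n$ tensor, the detection threshold has order $\sigma^2n$ [10,11]. The same order holds for a fixed number of independent spikes [12]. We know of no earlier lower bound for distinguishing consecutive CP ranks that grows with the rank.

## 4. Proposed detection algorithm

### 4.1. Detection rule

Define the fitting error and a residual variance by
$$e(t)=\inf_{\operatorname{rank}\mathcal T\le t}\|\mathcal Y-\mathcal T\|^2,\qquad \hat\sigma_t^2=\frac{e(t)}{(P-t)Q}.$$
The infimum need not be attained. Fix a sufficiently large constant $C_0=C_0(N)$ and put
$$R_{\max}=\left\lfloor\frac{PQ}{Q+C_0\kappa}\right\rfloor .$$

**Algorithm 1.** Examine $t=R_{\max},R_{\max}-1,\dots,1$ in turn. Return the first $t$ for which
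$$e(t-1)-e(t)>\hat\sigma_t^2\,(Q+C_0t\kappa). \tag{3}$$
If there is none, return $0$. Denote the output by $\hat R$.

### 4.2. Consistency

**Theorem 4.1.** *There is a constant $C_1=C_1(N)$ such that, if $R\le R_{\max}$ and*
$$\Delta(\mathcal X)^2\ge C_1\sigma^2R\kappa, \tag{4}$$
*then*
$$\Pr(\hat R\ne R)\le 6e^{-\min(Q,\,J\log Q)}\le 6Q^{-2}.$$
*Consequently, along any sequence of models of order $N$, indexed by $Q$ and satisfying these conditions, almost surely $\hat R=R$ for all large $Q$. The other dimensions, the rank and $\sigma$ may vary with $Q$.*

The proof is in Appendix A.

**Remark 4.1.** Since $\kappa\le Q$, we have $R_{\max}\ge\lfloor P/(1+C_0)\rfloor$. For equal dimensions, the detectable rank thus rises from $n^{\lfloor N/2\rfloor}-1$ to order $n^{N-1}$, and (4) reads $\Delta^2\ge C_1\sigma^2Rn$.

**Remark 4.2.** Consider the large-sample regime of [1], in which $I_1,\dots,I_{N-1}$ are fixed. Let $X$ be the $P\times Q$ unfolding. Suppose that $XX^H/Q\to\Sigma$ and that $X$ eventually has the same column space as $\Sigma$. Then $R_{\max}=P-1=P_1-1$ for large $Q$.

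The tensor with unfolding $\Sigma^{1/2}$ has the same CP rank and mode ranks as $\mathcal X$, and $\Delta(\mathcal X)^2/Q$ tends to its squared separation. By (2), this limit is positive whenever the highest mode rank equals $R$. Theorem 4.1 therefore covers every case in this regime in which Theorem 4.1 of [1] yields the CP rank, and it needs $\Delta^2$ only of order $\sqrt{Q\log Q}$.

It also covers other cases. For example, let the slices of a complex $3\times3\times Q$ tensor span a generic three-dimensional space. All mode ranks are then 3, while the CP rank is 5 and the separation is positive.

### 4.3. Optimality

The factor $R$ in (4) has no counterpart for matrices. The next theorem shows that it is needed for tensors.

**Theorem 4.2.** *There is $c=c(N)>0$ with the following property. Let $B\subseteq\{1,\dots,N-2\}$ be nonempty, let $b$ be its longest mode, and let $A=\{1,\dots,N\}\setminus B$. Suppose that $1\le R\le c\min(P_A,P_B)$ and*
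$$0<d\le c\min\{R\sqrt{QJ},\ \sqrt{I_bP_A}\}. \tag{5}$$
*Then every detector, even one that knows $\sigma$, errs with probability at least $1/3$ on some tensor $\mathcal X$ such that*

- *$\operatorname{rank}\mathcal X=\operatorname{rank}[\mathcal X]_A\in\{R-1,R\}$, and*
- *all nonzero squared singular values of $[\mathcal X]_A$ are at least $\sigma^2d$.*

*In particular, $\Delta(\mathcal X)^2\ge\sigma^2d$.*

The proof is in Appendix B. The CP rank and the highest mode rank of these tensors agree, so the bound also applies to the quantity estimated in [1].

**Remark 4.3.** Take $B=\{N-2\}$. If $R\le cI_{N-2}$ and $R^2\le I_1\cdots I_{N-2}$, then (4) is optimal up to a factor
$$C\min\{\sqrt{Q/J},\sqrt{\log Q}\}.$$
For equal dimensions and $N\ge4$, take $|B|=\lfloor(N-1)/3\rfloor$. Then (4) is optimal up to a constant for all $R\le cn^{\lfloor(N-1)/3\rfloor}$. For $N\ge7$ and large $n$, this includes ranks far above every dimension length.

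Theorem 4.2 rests on an algebraic fact. The underlying phenomenon, that border rank is not additive, is due to Schönhage [13]. Christandl, Gesmundo, Michałek and Zuiddam [14] extended it to higher orders. The construction below adapts their cancellation idea so that a prescribed unfolding, possibly with several modes on each side, certifies the rank.

Partition the modes into nonempty sets $A$ and $B$, with longest modes $a$ and $b$. Call a multi-index on $A$ *low* if $i_a\le I_a/2$, and *high* otherwise. Use the same terms on $B$, with $i_b$ in place of $i_a$.

**Theorem 4.3.** *There is $c=c(N)>0$ such that, for $1\le R\le c\min(P_A,P_B)$, there exist an integer $G\ge 2^{-N-3}R$ and a tensor*
$$\mathcal X_0=\sum_{k=1}^{R-1}\alpha_k\circ\beta_k$$
*with the following properties.*

(i) *The $\alpha_k$ are rank-one tensors on $A$ with entries in $\{0,1\}$. Their supports are disjoint and consist of low indices. The same holds for the $\beta_k$ on $B$.*

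(ii) *For every scalar $\lambda$, every tensor $\mathcal U$ on $A$ of rank at most $G$, and every rank-one tensor $\mathcal V$ on $B$, the tensor $\lambda\mathcal X_0+\mathcal U\circ\mathcal V$ is a limit of tensors of rank at most $R$.*

**Proof.** *A sign identity.* Order $m\ge1$ modes cyclically, and let $n^+$ be the successor of $n$. For any vectors $p_n^\pm$ and $h_n$,
$$\sum_{s\in\{\pm1\}^m}\mathop{\bigcirc}_n\big(p_n^{s_n}+s_ns_{n^+}h_n\big)=\mathop{\bigcirc}_n(p_n^++p_n^-)+2^m\mathop{\bigcirc}_n h_n. \tag{6}$$
To see this, expand the left side and consider the term that selects $h_n$ exactly for $n\in M$. The empty set and the full set give the two terms on the right. Any other $M$ contains a mode $n$ whose predecessor is not in $M$. The term is then odd in $s_n$ and sums to zero.

*Parameters.* Let $m=|A|$, $m'=|B|$ and $\mu=2^m(2^{m'}+1)\le2^{N+1}$. If $R-1<\mu$, take $G=1$ and let the $\alpha_k$ and the $\beta_k$ be distinct low standard basis tensors. Both claims follow.

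Otherwise choose positive integers $k_n\le I_n/2$ such that $G=\prod_{n\in A}k_n$ satisfies
$$\frac{R-1}{2\mu}\le G\le\frac{R-1}{\mu},\qquad \prod_{n\in B}k_n\ge2^mG,\qquad 2(2^{m'}+1)k_a\le \frac{I_a}2,\qquad 3k_b\le \frac{I_b}2 .$$
This is possible when $c$ is small. Indeed, $I_a,I_b\ge c^{-1/N}$, so the largest products allowed by the upper bounds on the $k_n$ are at least fixed multiples of $P_A$ and $P_B$. Also, raising one $k_n$ by one at most doubles a product.

For $n\in A$, choose distinct standard basis vectors $e_{n,i}^\pm$, $i\le k_n$. In mode $a$, choose further ones $e_{a,i}^{\pm,t}$ for $t\in\{\pm1\}^B$. For $n\in B$, choose distinct standard basis vectors $f_{n,i}^\pm$, $i\le k_n$, and in mode $b$ further ones $f_{b,i}^0$. In modes $a$ and $b$, use only the first half of the coordinates.

*A redundant decomposition.* Write $\mathcal V=\bigcirc_{n\in B}v_n$ and $\mathcal U=\sum_g\bigcirc_{n\in A}u_{g,n}$, where $g$ ranges over $\prod_{n\in A}\{1,\dots,k_n\}$ and zero terms are allowed. Let $j=(g,s)$ with $s\in\{\pm1\}^A$. Fix an injection $j\mapsto\gamma(j)$ into $\prod_{n\in B}\{1,\dots,k_n\}$. Define
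$$\mathcal A_j(\epsilon)=\mathop{\bigcirc}_{n\in A}\big(e_{n,g_n}^{s_n}+\epsilon s_ns_{n^+}u_{g,n}\big),\qquad \mathcal A_0=\mathop{\bigcirc}_{n\in A}\sum_i(e_{n,i}^++e_{n,i}^-),$$
$$\mathcal B_{j,t}(\epsilon)=\mathop{\bigcirc}_{n\in B}\big(f_{n,\gamma_n(j)}^{t_n}+\epsilon t_nt_{n^+}v_n\big),\qquad \mathcal B_{j,0}=\mathop{\bigcirc}_{n\in B}\big(f_{n,\gamma_n(j)}^++f_{n,\gamma_n(j)}^-\big).$$
Here successors are taken within $A$ and within $B$. By (6),
$$\sum_j\mathcal A_j(\epsilon)=\mathcal A_0+(2\epsilon)^m\mathcal U,\qquad \sum_t\mathcal B_{j,t}(\epsilon)=\mathcal B_{j,0}+(2\epsilon)^{m'}\mathcal V.$$
Hence
$$\sum_{j,t}\mathcal A_j(\epsilon)\circ\mathcal B_{j,t}(\epsilon)-\sum_j\mathcal A_j(\epsilon)\circ\mathcal B_{j,0}-(2\epsilon)^{m'}\mathcal A_0\circ\mathcal V=(2\epsilon)^N\,\mathcal U\circ\mathcal V. \tag{7}$$
The left side has $\mu G+1$ terms, each of rank at most one.

*Inserting $\mathcal X_0$.* In term $(j,t)$ of the first sum, add $\lambda(2\epsilon)^Ne_{a,g_a}^{s_a,t}$ to the factor in mode $a$. In term $j$ of the second sum, subtract $\lambda(2\epsilon)^Nf^0_{b,\gamma_b(j)}$ from the factor of $\mathcal B_{j,0}$ in mode $b$. Every term still has rank at most one. Divide by $(2\epsilon)^N$ and let $\epsilon\to0$. The limit is
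$$\mathcal U\circ\mathcal V+\lambda\Big[\sum_{j,t}\mathcal A'_{j,t}\circ\mathcal B_{j,t}(0)+\sum_j\mathcal A_j(0)\circ\mathcal B'_j\Big].$$
Here $\mathcal A'_{j,t}$ is $\mathcal A_j(0)$ with its mode-$a$ factor replaced by $e_{a,g_a}^{s_a,t}$. Likewise, $\mathcal B_j'$ is $\mathcal B_{j,0}$ with its mode-$b$ factor replaced by $f^0_{b,\gamma_b(j)}$.

The bracket does not depend on $\mathcal U$ or $\mathcal V$, and its $\mu G$ terms satisfy (i). They occupy at most $2^NR$ indices on each side, while at least a third of all indices are low. We can therefore add $R-1-\mu G$ products of unused low basis tensors to obtain $\mathcal X_0$. This proves (i) and (ii). ∎

Finally, we measure signal strength by singular values, as eigenvalue detectors do. Given a family of unfoldings, let $d^*(R)$ be the infimum of the $d$ for which some detector, knowing $\sigma$, is correct with probability at least $3/4$ on each of the following signals: $\mathcal X=0$, and every $\mathcal X$ of rank $1\le r\le R$ with $s_r([\mathcal X]_A)^2\ge\sigma^2d$ for some unfolding in the family. We write $\asymp$ for equality up to factors depending only on $N$.

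**Theorem 4.4.**

(a) *Let $N\in\{3,4\}$, let all dimensions equal a sufficiently large $n$, and take the family of all unfoldings. For $1\le R\le P_1$,*
$$d^*(R)\asymp\min\{Rn,\ n^{N/2}\}.$$

(b) *Let $N\ge3$, let $Q\ge P$ with $P$ sufficiently large, and take only the $P\times Q$ unfolding. For $1\le R\le P$,*
$$d^*(R)\asymp\sqrt{Q\min\{RJ,\ P\}}.$$

The proof is in Appendix C.

**Remark 4.4.** In both parts, the level $\sqrt{I_1\cdots I_N}$ is attained by counting singular values. This polynomial-time method is therefore rate-optimal once $R\ge n^{N/2-1}$ in (a), and once $R\ge P/J$ in (b). At smaller ranks, exploiting the CP structure lowers the threshold.

## 5. Conclusion

Under the separation condition (4), the CP rank can be detected consistently, with unknown noise variance, up to a constant fraction of the largest possible rank. In the ranges of Remark 4.3, the required squared separation grows linearly with the rank.

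Three limitations remain. Algorithm 1 needs globally optimal fitting errors, so it lacks the computational advantage of [1]. The lower bound uses nearly cancelling components and does not exclude a smaller threshold for well-conditioned factors. Finally, we have not determined the optimal separation $\Delta$ at ranks where the bounds of Theorems 4.1 and 4.2 do not meet.

## Appendix A. Proof of Theorem 4.1

In all appendices we rescale so that $\sigma=1$. The following lemma is a Gaussian form of Barvinok's method of bounding a supremum through the dimension of a space of polynomials [15].

**Lemma A.1.** *Let $z$ be a standard Gaussian vector over $\mathbb F$, let $W$ be a set of unit vectors, and let $H_k=\dim\operatorname{span}\{u^{\otimes k}:u\in W\}$ for an integer $k\ge1$. With probability at least $1-\delta$,*
$$\sup_{u\in W}|u^Hz|^2\le4k+(k!\,H_k/\delta)^{1/k}.$$

**Proof.** Let $\phi(x)=x^k$ in the complex case. In the real case, let $\phi$ be the monic Hermite polynomial of degree $k$ for the standard normal law. In both cases,
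$$\mathbb E\big[\phi(u^Hz)\overline{\phi(w^Hz)}\big]=k!\,(u^Hw)^k$$
for unit vectors $u,w$. Thus $u^{\otimes k}\mapsto\overline{\phi(u^Hz)}/\sqrt{k!}$ extends to a linear isometry into the Gaussian $L^2$ space.

Let the polynomials $\psi_1,\dots,\psi_{H_k}$ be the images of an orthonormal basis. By Cauchy–Schwarz, $|\phi(u^Hz)|^2\le k!\sum_i|\psi_i(z)|^2$ for all $u\in W$ and all $z$. The right side has mean $k!H_k$, so Markov's inequality proves the complex case.

In the real case, the zeros of $\phi$ are symmetric about $0$ and lie in $[-2\sqrt k,2\sqrt k]$. Hence $\phi(x)^2\ge(x^2-4k)^k$ for $x^2\ge4k$, and the claim follows. ∎

Put $h=\kappa^2/Q=\min(Q,J\log Q)$, so that $2\log2\le h\le\kappa\le Q$. Let $X,Y,Z$ be the $P\times Q$ unfoldings. Let $\mathfrak L_t$ be the family of $t$-dimensional subspaces of $\mathbb F^P$ spanned by rank-one tensors on the first $N-1$ modes. For $t\le P$, a tensor has rank at most $t$ exactly when its columns lie in some $L\in\mathfrak L_t$. Therefore
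$$e(t)=\inf_{L\in\mathfrak L_t}\|\Pi_L^\perp Y\|^2 .$$

**Step 1: noise absorbed by a fit.** For $r\ge1$, let $W_r$ be the set of unit tensors of rank at most $r$. We claim that, with probability at least $1-e^{-rh}$,
$$\sup_{\mathcal T\in W_r}|\langle\mathcal T,\mathcal Z\rangle|^2\le rQ+Cr\kappa. \tag{A.1}$$
A CP tensor is linear in each of its $N$ factor matrices, so
$$H_k\le\prod_{n=1}^N\binom{rI_n+k-1}{k}. \tag{A.2}$$
Take $k=\lceil r\kappa\rceil\le rQ$. The factor with $n=N$, multiplied by $k!$, is at most $(rQ+k)^k$. The logarithm of every other factor is at most
$$\log\binom{rJ+k}{rJ}\le\min\{2rQ,\ rJ(1+\log(1+Q))\}\le Crh.$$
Lemma A.1 now bounds the supremum by $4k+(rQ+k)e^{Ch/\kappa}$. Since $h/\kappa\le1$ and $Qh/\kappa=\kappa$, this gives (A.1). In particular, $\|\Pi_LZ\|^2\le rQ+Cr\kappa$ for all $L\in\mathfrak L_r$.

**Step 2: the cross term.** Let $\max(R-1,0)\le t\le P$. We claim that, with probability at least $1-e^{-(t+1)h}$,
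$$|\langle\Pi_L^\perp X,Z\rangle|^2\le C(t+1)\kappa\,\|\Pi_L^\perp X\|^2\quad\text{for all }L\in\mathfrak L_t. \tag{A.3}$$
If $h=Q$, then $\kappa=Q$. The claim follows from (A.1), because $X-\Pi_LX$ has CP rank at most $2t+1$.

Suppose that $h=J\log Q$. Let the columns of $K$ be $t$ rank-one tensors spanning $L$. Then
$$\det(K^HK)\,\Pi_L^\perp X=\det(K^HK)X-K\operatorname{adj}(K^HK)K^HX .$$
This is a polynomial of degree at most $2tN$ in at most $2tNJ$ real variables. The normalized nonzero matrices $\Pi_L^\perp X$ therefore satisfy $H_k\le(2tNk+1)^{2tNJ}$. Take $k=\lceil(t+1)h\rceil$. Since $t\le Q^{N-1}$, we have $\log H_k\le CtJ\log Q=Cth$. Lemma A.1 gives the bound $C(t+1)h$, which implies (A.3).

**Step 3: the fitting errors.** For each $R\le t\le P$, fix $L_t\in\mathfrak L_t$ containing the columns of $X$. Standard chi-square tail bounds give
$$\|\Pi_{L_t}Z\|^2\ge tQ-2t\kappa,\qquad \big|\|Z\|^2-PQ\big|\le C\sqrt P\,\kappa .$$
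The first inequality is trivial for $t=0$ and otherwise fails with probability at most $e^{-th}$. The second fails with probability at most $2e^{-h}$. Since $e^{-h}\le1/4$, all the events above hold together with probability at least $1-6e^{-h}$. We work on this event.

We have
$$\|\Pi_L^\perp Y\|^2=\|\Pi_L^\perp X\|^2+2\operatorname{Re}\langle\Pi_L^\perp X,Z\rangle+\|Z\|^2-\|\Pi_LZ\|^2 .$$
Apply (A.1), (A.3) and $2xy\le x^2/2+2y^2$ for a lower bound, and take $L=L_t$ for an upper bound. This gives
$$e(t)\ge\|Z\|^2-tQ-C(t+1)\kappa+\tfrac12\inf_{L\in\mathfrak L_t}\|\Pi_L^\perp X\|^2\qquad(t\ge \max(R-1,0)),$$
$$e(t)\le\|Z\|^2-tQ+2t\kappa\qquad(t\ge R).$$
Consequently,
$$e(t-1)-e(t)\le Q+Ct\kappa\qquad(t>R), \tag{A.4}$$
$$e(R-1)-e(R)\ge Q-CR\kappa+\tfrac12\Delta(\mathcal X)^2\qquad(R\ge1). \tag{A.5}$$

**Step 4: the variance estimate.** For $\max(R,1)\le t\le R_{\max}$, Step 3 gives
$$|\hat\sigma_t^2-1|\le\eta_t:=\frac{C\kappa(t+\sqrt P)}{(P-t)Q}.$$
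Since $P\le(t+1)(P-t)$, we have $Q\eta_t\le Ct\kappa$.

The definition of $R_{\max}$ gives $C_0t\kappa\le(P-t)Q$. If $t\ge\sqrt P$, then $\eta_t\le C/C_0$. If $t<\sqrt P$, then $P-t\ge P/2$ and
$$\kappa/Q\le\min(1,P/C_0)\le\sqrt{P/C_0},$$
so $\eta_t\le C/\sqrt{C_0}$. None of the constants $C$ depends on $C_0$. Thus $\eta_t\le1/2$ for large $C_0$, and the right side of (3) lies between
$$Q+(C_0/2-C)t\kappa\quad\text{and}\quad Q+(3C_0/2+C)t\kappa .$$

For large $C_0$, (A.4) shows that (3) fails for every $R<t\le R_{\max}$. If $R\ge1$ and $C_1$ is large, (4) and (A.5) show that (3) holds at $t=R$. Hence $\hat R=R$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

## Appendix B. Proof of Theorem 4.2

Take $\mathcal X_0$ and $G$ from Theorem 4.3, with $a=N$, and put $\lambda=\sqrt{2d}$. We use the second-moment method, as in [11].

**Step 1: reduction to an overlap bound.** Let $\mathcal U,\mathcal V$ be independent random real unit tensors on $A,B$. Suppose that they are supported on high indices and have ranks at most $G$ and $1$. Compare the signals
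$$\lambda\mathcal X_0\qquad\text{and}\qquad\lambda(\mathcal X_0+\mathcal U\circ\mathcal V).$$
By Theorem 4.3(i), their $A$-unfoldings have ranks $R-1$ and $R$, and all nonzero singular values are at least $\lambda$. The first signal has CP rank $R-1$.

Let primes denote independent copies, and let $\nu=1$ for real noise and $\nu=2$ for complex noise. The chi-square divergence of the mixture from the first model satisfies
$$1+\chi^2=\mathbb E\exp\big(2\nu d\,\langle\mathcal U,\mathcal U'\rangle\langle\mathcal V,\mathcal V'\rangle\big). \tag{B.1}$$

Suppose that $\chi^2\le1/25$. The total variation distance is then at most $1/10$. Hence a detector either misses $R-1$ on the first signal with probability at least $0.45$, or misses $R$ with at least that probability for some fixed $(\mathcal U,\mathcal V)$.

In the latter case, use Theorem 4.3(ii) to replace the signal by a sufficiently close tensor of rank at most $R$. By continuity, its $R$th squared singular value is at least $d$, so its rank is exactly $R$. The error probability remains at least $1/3$. It therefore suffices to find a prior with $\chi^2\le1/25$.

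**Step 2: the prior.** In mode $b$, let $\mathcal V$ have a normalized random sign vector on the $\lceil I_b/2\rceil$ high coordinates. Its other factors are fixed standard basis vectors.

Put $P_0=P_A/(JQ)$ and $Q'=\lceil Q/2\rceil$. The high part of a tensor on $A$ consists of $P_0$ slices of size $J\times Q'$. Set
$$(g,\rho)=\begin{cases}(G,1),&G\le P_0,\\ \big(P_0,\ \min\{\lfloor G/P_0\rfloor,\lceil J/2\rceil\}\big),&G>P_0.\end{cases}$$
Choose a uniform random set $\Omega$ of $g$ slices. Fill each with an independent matrix $FH^T/\sqrt{g\rho}$, where $F\in\mathbb R^{J\times\rho}$ and $H\in\mathbb R^{Q'\times\rho}$ are independent and uniformly distributed with orthonormal columns. The resulting $\mathcal U$ has norm one and rank at most $g\rho\le G$.

Either $g\rho\ge G/2$, or
$$g\rho\sqrt{JQ}\ge\tfrac12P_0J\sqrt{JQ}\ge\tfrac12\sqrt{I_bP_A}.$$
In both cases, (5) makes $d/(g\rho\sqrt{JQ})$ as small as we wish when $c$ is small.

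**Step 3: the overlap of $\mathcal U$ and $\mathcal U'$.** Realize $F$ as the polar factor of a standard Gaussian $J\times\rho$ matrix $\Gamma$. Then $\mathbb E[\Gamma\mid F]=m_1F$, where $m_1$ is the mean of a uniformly chosen singular value of $\Gamma$. That singular value has second moment $J$ and fourth moment $J(J+\rho+1)\le3J^2$. Hölder's inequality gives $m_1\ge\sqrt{J/3}$. The corresponding constant for $H$ satisfies $m_2\ge\sqrt{Q'/3}$.

We have $\langle FH^T,F'H'^T\rangle=\langle F'^TF,H'^TH\rangle$. By Jensen's inequality, replacing $F$ and $H$ by their Gaussian matrices divided by $m_1$ and $m_2$ can only increase the moment generating function. Thus, for $|\theta|\le m_1m_2/2$,
$$\mathbb E\,e^{\theta\langle FH^T,F'H'^T\rangle}\le\Big(1-\frac{\theta^2}{m_1^2m_2^2}\Big)^{-\rho^2/2}\le e^{C\rho^2\theta^2/(JQ)}.$$
For $|\tau|$ at most a small constant times $g\rho\sqrt{JQ}$, it follows that
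$$\mathbb E\,e^{\tau\langle\mathcal U,\mathcal U'\rangle}\le\mathbb E\,e^{x|\Omega\cap\Omega'|},\qquad x=\frac{C\tau^2}{g^2JQ}.$$
If $g=P_0$, the right side equals $e^{xg^2/P_0}$. Otherwise $\rho=1$ and $x\le1$. Hoeffding's comparison of sampling with and without replacement [16] then bounds it by
$$\exp\big((e^x-1)g^2/P_0\big)\le e^{2xg^2/P_0}.$$
In either case,
$$\mathbb E\,e^{\tau\langle\mathcal U,\mathcal U'\rangle}\le e^{C\tau^2/P_A}. \tag{B.2}$$

**Step 4: conclusion.** By Step 2, (B.2) applies with $\tau=2\nu d\langle\mathcal V,\mathcal V'\rangle$. The overlap $\langle\mathcal V,\mathcal V'\rangle$ is an average of $\lceil I_b/2\rceil$ independent signs. Therefore
$$1+\chi^2\le\mathbb E\,e^{Cd^2\langle\mathcal V,\mathcal V'\rangle^2/P_A}\le\Big(1-\frac{Cd^2}{I_bP_A}\Big)^{-1/2}.$$
By (5), this is at most $1+1/25$ when $c$ is small. ∎

## Appendix C. Proof of Theorem 4.4

**Lower bounds.** The function $d^*$ is nondecreasing. For (a), apply Theorem 4.2 with $B=\{1\}$ at rank $\min(R,\lfloor cn\rfloor)$. Since $n^2\ge n^{N/2}$, this gives the stated order.

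For (b), monotonicity allows us to assume $R\le cP$. Use Step 1 of Appendix B with $B=\{N\}$ and $a=N-1$. Let $\mathcal V$ be a normalized random sign vector on the high coordinates. Let $\mathcal U$ be a normalized random sign tensor on the high halves of $\min(G,P/J)$ fixed fibers of mode $N-1$. Its rank is at most $G$, and it has $D\ge c\min(RJ,P)$ nonzero entries. Both overlaps in (B.1) are averages of independent signs, so
$$1+\chi^2\le\big(1-Cd^2/(DQ)\big)^{-1/2}.$$
This is at most $1+1/25$ when $d\le c\sqrt{DQ}$.

**Upper bounds.** We use Gordon's inequalities [17] with Gaussian concentration, in the following form. Let $Z$ be a standard Gaussian $p\times q$ matrix. Let $W$ be a set of unit vectors closed under multiplication by scalars of modulus one, and put $w=\mathbb E\sup_{u\in W}|u^Hz|$. With probability at least $1-2e^{-x^2/2}$,
$$\big|\,\|u^HZ\|-\sqrt q\,\big|\le2w+x+1\quad\text{for all }u\in W. \tag{C.1}$$
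The complex case follows by applying the real case in $\mathbb R^{2p}$ to the real and imaginary parts of $u^HZ$.

Suppose that a $p\times q$ signal matrix has rank $r$, column space $L$ and $s_r^2\ge d$. Rotate on the right so that the signal occupies the first $r$ columns. Apply (C.1) on the unit sphere of $L$, separately to these columns and to the others. With probability at least $0.9$,
$$\min_{u\in L,\ \|u\|=1}\|u^HY\|^2\ge d/2+q-C\sqrt{qr}. \tag{C.2}$$

*Part (a).* If $R\le n^{N/2-1}$, then Theorem 4.1 and (2) give $d^*(R)\le CRn$.

For any $R$, consider each $p\times q$ unfolding with $p\le q$. Count its singular values above $\sqrt q+C\sqrt p$, and return the largest count. For large $C$, (C.1) and Weyl's inequality show that, with probability at least $0.9$, no count exceeds the CP rank. By (C.2), the count for the unfolding with $s_r^2\ge d$ reaches $r$ with probability at least $0.9$ once $d\ge C\sqrt{pq}=Cn^{N/2}$.

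*Part (b).* Put $D_t=\min(tJ,P)$. The unit tensors of rank at most $t$ on the first $N-1$ modes have $w\le C\sqrt{D_t}$. Indeed, $w\le\sqrt P$ is immediate. For $k=tJ$, the count (A.2) on these modes gives $H_k\le4^{Nk}$, and integrating the tail bound in Lemma A.1 gives $w\le C\sqrt{tJ}$.

Since $D_t\ge t$, (C.1) and a union bound show that, with probability at least $0.9$,
$$\|u^HZ\|\le\zeta_t:=\sqrt Q+C\sqrt{D_t}$$
for all $t\le P$ and all unit $u$ of rank at most $t$.

Return the largest $t$ for which some $L\in\mathfrak L_t$ satisfies $\|u^HY\|>\zeta_t$ for all unit $u\in L$, or $0$ if there is none. If $t$ exceeds the true rank $r$, every $L\in\mathfrak L_t$ contains a unit $u$ with $u^HX=0$. Hence $t$ is not returned.

If $r\ge1$, the column space of $X$ belongs to $\mathfrak L_r$. Since $D_r\le P\le Q$, we have $\zeta_r^2\le Q+C\sqrt{QD_r}$. By (C.2), $r$ qualifies with probability at least $0.9$ once $d\ge C\sqrt{QD_R}$. The detector is therefore correct with probability at least $0.8$. ∎

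## References

[1] K. Liu, J.P.C.L. da Costa, H.C. So, L. Huang, J. Ye, Detection of number of components in CANDECOMP/PARAFAC models via minimum description length, Digit. Signal Process. 51 (2016).

[2] F. Bunea, Y. She, M.H. Wegkamp, Optimal selection of reduced rank estimators of high-dimensional matrices, Ann. Statist. 39 (2011).

[3] X. Bing, M.H. Wegkamp, Adaptive estimation of the rank of the coefficient matrix in high dimensional multivariate response regression models, Ann. Statist. 47 (2019).

[4] T.T. Cai, A. Zhang, Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, Ann. Statist. 46 (2018).

[5] J. Chang, G. Huang, Q. Yao, L. Yu, CP-factorization for high dimensional tensor time series and double projection iterations, arXiv:2606.08560.

[6] P.K. Kothari, A. Moitra, A.S. Wein, Overcomplete tensor decomposition via Koszul–Young flattenings, arXiv:2411.14344.

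[7] M.E. Timmerman, H.A.L. Kiers, Three-mode principal components analysis: choosing the numbers of components and sensitivity to local optima, Br. J. Math. Stat. Psychol. 53 (2000).

[8] SIRI: Tensor rank selection via stability index with random initializations, arXiv:2612.45913.

[9] Y. Zhang, J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116.

[10] E. Richard, A. Montanari, A statistical model for tensor PCA, NeurIPS (2014).

[11] A. Montanari, D. Reichman, O. Zeitouni, On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors, NeurIPS (2015).

[12] W.-K. Chen, M. Handschy, G. Lerman, Phase transition in random tensors with multiple independent spikes, Ann. Appl. Probab. 31 (2021).

[13] A. Schönhage, Partial and total matrix multiplication, SIAM J. Comput. 10 (1981).

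[14] M. Christandl, F. Gesmundo, M. Michałek, J. Zuiddam, Border rank nonadditivity for higher order tensors, SIAM J. Matrix Anal. Appl. 42 (2021).

[15] A. Barvinok, Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits, Found. Comput. Math. 2 (2002).

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).

[17] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).
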